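# Scheduling equal-length compressible jobs on a single machine: lower bounds on the budget and on the maximum lateness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with release times and due dates are processed on one machine without preemption. Each job can be shortened at a linear cost, the total cost is limited by a budget $U$, and the maximum lateness is to be minimized. The known hardness of this problem is inherited from the case $U=0$. We study integer instances in which all jobs have the same initial length $p$, so that the case $U=0$ is polynomially solvable.

For every integer $q$ with $1\le q\le p$, we find in polynomial time a schedule that costs at most $(p/q)U$ and exceeds the optimal lateness by less than $q$. This trade-off is almost the best possible as a function of $p$: unless P = NP, the product of the budget factor and $q$ cannot be reduced from $p$ to $p/(\log p)^{\varepsilon}$ for any $\varepsilon>0$, even with two distinct unit costs. If the budget must be respected, an error smaller than $\lfloor p/2\rfloor$ is NP-hard to guarantee for every fixed $p\ge2$, even with three distinct unit costs. With a single unit cost, the equal-length problem is polynomially solvable.

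## 1 Introduction

A manufacturer can often shorten a job by spending an additional resource on it. Vakhania, Werner and Reynoso [12] consider the following model, denoted by $1|r_j,\mathit{compressible}(U)|L_{\max}$.

Each of $n$ jobs has a *release time* $r_j$, a *due date* $d_j$, an *initial processing time* $a_j$ and a *unit cost* $c_j>0$. These numbers and the *budget* $U\ge0$ are integers. A schedule $S$ fixes an order of the jobs, integer *compressions* $0\le x_j\le a_j$ and integer starting times $s_j\ge r_j$. Job $j$ completes at time $f_j=s_j+a_j-x_j$, and no job starts before its predecessor completes. A job compressed to length zero keeps its position in the order. The *cost* and the *lateness* of $S$ are
$$C(S)=\sum_j c_jx_j,\qquad L(S)=\max_j\,(f_j-d_j).$$
The schedule is *feasible* if $C(S)\le U$, and $L^{\rm OPT}$ is the minimum lateness of a feasible schedule.

The aim of [12] is to reach the optimum in polynomial time when enough additional resource is supplied. We ask how much is enough, and what is lost when none is supplied. Call $S$ an *$(\alpha,\Delta)$-schedule* if
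$$C(S)\le\alpha U\qquad\text{and}\qquad L(S)\le L^{\rm OPT}+\Delta .$$

For arbitrary processing times, finding an $(\alpha,0)$-schedule is NP-hard for every $\alpha$, simply because $U=0$ gives the problem $1|r_j|L_{\max}$. This argument says nothing about the difficulty of distributing the resource. To isolate that difficulty, we assume throughout that
$$a_j=p\quad\text{for all jobs } j,$$
and call this the *equal-length problem*. Without compression it is polynomially solvable [5, 11]. With compression we obtain the following.

| Restriction | Goal | Result |
|---|---|---|
| none | $(p/q,\,q-1)$, for any integer $1\le q\le p$ | polynomial (Theorem 1) |
| one unit cost | $(1,0)$ | polynomial (Theorem 1) |
| two unit costs, $p$ in the input | $(\alpha,\,q-1)$ with $\alpha q\le p/(\log p)^\varepsilon$ | NP-hard (Theorem 2) |
| two unit costs, $p$ in the input | $(\alpha,\,q-1)$ with $\alpha q\le p^{1-\varepsilon}$ | strongly NP-hard (Theorem 2) |
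| three unit costs, any fixed $p\ge2$ | $(1,\,\lfloor p/2\rfloor-1)$ | strongly NP-hard (Theorem 3) |

Thus the budget $pU$ suffices to attain $L^{\rm OPT}$ in polynomial time, whereas $p^{1-\varepsilon}U$ does not, unless P = NP. Within the budget $U$, the smallest error that can be guaranteed lies between $\lfloor p/2\rfloor$ and $p-1$, under the same assumption.

Section 2 discusses earlier work. Section 3 contains basic facts and a construction shared by both lower bounds. We give the algorithm in Section 4.1 and the lower bounds in Sections 4.2 and 4.3. Section 5 lists what remains open.

## 2 Literature review

Problem $1|r_j|L_{\max}$ is strongly NP-hard [4]. For equal processing times, Simons [11] and Garey et al. [5] gave polynomial algorithms. Baptiste [1] minimized the weighted number of late equal-length jobs with release times by dynamic programming. Our algorithm adapts his recursion, and its restriction on execution intervals is a simple form of the forbidden regions of [5].

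Shabtay and Steiner [9] survey controllable processing times. With preemption, minimizing the compression cost subject to release times and deadlines is polynomially solvable; see Shioura et al. [10]. For the non-preemptive model with delivery times, Zdrzałka [13] gave a constant-factor approximation, and Schuurman and Woeginger [8] and Mastrolilli [6] gave approximation schemes. Their errors are relative to an objective that includes the length of the whole schedule, so they are not bounded in terms of $p$. We know of no earlier hardness result for equal initial lengths in the model above.

The closest work is by Elffers and de Weerdt [3], who proved that $1|r_j|L_{\max}$ is strongly NP-hard for any two fixed distinct job lengths greater than 1. We borrow their layout: bins that link pairs of nested jobs, followed by a grid through which the links propagate. Their theorem does not imply ours, because a linear cost does not prescribe the length of a job. The new parts of our reductions are a counting argument that does not depend on the chosen lengths, and the devices that create the gaps in the budget and in the lateness.

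## 3 Preliminaries and basic properties

Suppose the jobs are processed in the order $1,\dots,n$ with given compressions. Starting each job as early as possible minimizes the lateness, which then equals
$$\max_{i\le k}\Big(r_i+\sum_{j=i}^k(p-x_j)-d_k\Big).\tag{1}$$
For the same order and an integer bound $\lambda$ on the lateness, minimizing the cost is a linear program with the constraints
$$s_j\ge r_j,\qquad f_j\le d_j+\lambda,\qquad 0\le f_j-s_j\le p,\qquad f_j\le s_{j+1}.\tag{2}$$
At a vertex, each variable is tied to some $r_j$ or $d_j+\lambda$ by a simple path of tight constraints. Hence all its coordinates belong to
$$T_\lambda=\{\,r_j+ip,\ d_j+\lambda+ip\ :\ 1\le j\le n,\ i\in\mathbb Z,\ |i|\le n\,\}.$$
In particular, they are integers. Our lower bounds for $(\alpha,\Delta)$-schedules therefore remain valid if fractional compressions are allowed.

We use no theorem from [12]. The optimality claim in Theorem 2 of that paper does not hold as stated, even for equal lengths. To see this, let $p\ge2$ and $U=k(p-1)$. Take a job $0$ with $(r_0,d_0,c_0)=(0,(k+1)p+1,k)$, and $k$ jobs with $(r_j,d_j,c_j)=(1,kp+1,1)$. Algorithm 1 of [12] compresses the delaying job $0$ by $p-1$. It respects the budget, creates no new kernel and has lateness $0$. However, compressing each of the other jobs by $p-1$ and scheduling job $0$ last gives lateness $-k(p-1)$ at the same cost.

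### 3.1 The frame

Let $p\ge2$ and $h=\lfloor p/2\rfloor$. The *frame* has integer parameters $m\ge1$, $w\ge2$ and $1\le g\le h$. Put $N=(w-1)m$. Its jobs are called *rigid* or *soft*; the rigid ones will be more expensive to compress.

**Places.** We lay out a sequence of *places* from time 0. A place $\pi$ has a *nominal interval* $[b(\pi),e(\pi)]$. Its length is $p$, except that a *short* place has length $p-g$. Consecutive nominal intervals touch unless a gap is specified. The places are grouped into *segments*, in the order
$$\text{bin }N,\ \dots,\ \text{bin }1,\ \text{column }1,\ \dots,\ \text{column }w .$$
In addition, there is one *separating* place before the first segment, after the last one, and between any two consecutive segments.

A bin consists of a short place followed by a place of length $p$. A column contains $m$ *cells* of two places each, and some *auxiliary* places specified later. The cells are numbered $1,\dots,N+m$ from left to right, so that both places of a cell precede those of the next cell. Cell $(i-1)m+t$ lies in column $i$ and *row* $t$, where $1\le t\le m$.

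Some cells are declared to be *gates*. For a cell with places $\pi_1,\pi_2$, define
$$\text{late date}=e(\pi_2)+h,\qquad \text{early date}=\begin{cases}e(\pi_2)&\text{for a gate,}\\ e(\pi_1)+h&\text{otherwise.}\end{cases}$$

**Jobs.** Each separating place $\pi$ has a rigid *separator* with release time $b(\pi)$ and due date $e(\pi)$. For every $k=1,\dots,N$ there are four *link jobs*:

| Job | Kind | Released at the beginning of | Due at |
|---|---|---|---|
| $A_k$ | rigid | the first place of bin $k$ | the late date of cell $k$ |
| $A'_k$ | rigid | the second place of bin $k$ | the early date of cell $k$ |
| $B_k$ | soft | the first place of bin $k$ | the late date of cell $k+m$ |
| $B'_k$ | soft | the second place of bin $k$ | the early date of cell $k+m$ |

Every cell of column 1 has a soft *end job*, and every cell of column $w$ has a rigid one. An end job is released at the beginning of the first place of its cell and is due at the early date. The end jobs and the jobs $A'_k,B'_k$ are called *marked*.

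Finally, there are as many *auxiliary jobs* as auxiliary places. Each of them will satisfy $r_j\ge b(\pi)$ and $d_j\le e(\pi')+h$ for some run $\pi,\dots,\pi'$ of consecutive auxiliary places.

The bins and cells have $4N+2m$ places, which is the number of link and end jobs. So there are as many jobs as places. We say that the $i$th job of a schedule *occupies* the $i$th place. A schedule is *proper* if:

- **(P1)** every separator occupies its own place;
- **(P2)** for every other job $j$ and every non-separating place $\pi$, job $j$ does not occupy a place before $\pi$ if $r_j\ge b(\pi)$, and does not occupy a place after $\pi$ if $d_j\le e(\pi)+h$;
- **(P3)** every bin contains a soft job.

**Property 1.** *In a proper schedule:*

*(a) Every bin and every cell contains one rigid and one soft job. One of $A_k,A'_k$ is in bin $k$ and the other is in cell $k$. One of $B_k,B'_k$ is in bin $k$ and the other is in cell $k+m$.*

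*(b) For every $k\le N$, job $A'_k$ is in cell $k$ or job $B'_k$ is in cell $k+m$.*

*(c) Every row has a gate whose second place is occupied by a marked job.*

*If some marked jobs receive the late date instead of the early date, then (a) and (b) still hold, and (c) holds for all unaffected rows.*

**Proof.** By (P1) and (P2), the separators and the auxiliary jobs fill the separating and auxiliary places, and each end job is in its own cell. Let $\beta_k$ be the number of soft jobs in bins $1,\dots,k$, and let $\rho_k$ be the number of rigid jobs in cells $1,\dots,k$.

Let $0\le k\le N$. By (P2), the $2k$ rigid link jobs of index at most $k$ lie in bins $1,\dots,k$ and cells $1,\dots,k$. The $2k$ soft link jobs of index at most $k$, together with the $m$ soft end jobs, lie in bins $1,\dots,k$ and cells $1,\dots,k+m$. Hence
$$2k\le(2k-\beta_k)+\rho_k,\qquad 2k+m\le\beta_k+2(k+m)-\rho_{k+m}.\tag{3}$$
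Equivalently, $\beta_k\le\rho_k$ and $\rho_{k+m}\le\beta_k+m$. It follows that $\beta_{k+m}\le\beta_k+m$ whenever $k+m\le N$. As $\beta_0=0$ and $m$ divides $N$, we get $\beta_N\le N$. By (P3), every bin contains exactly one soft job, so $\beta_k=k$.

Now $\rho_k\ge k$ for $k\le N$, and the rigid end jobs extend this inequality to $k>N$. Similarly, $\rho_k\le k$ for $k\ge m$, and the soft end jobs give the same for $k<m$. Thus $\rho_k=k$ for all $k$, and both inequalities in (3) are equalities. The bins and cells counted in each of them therefore contain no other jobs of the respective kind. Comparing $k$ with $k-1$ proves (a).

By (a) and (P2), the first place of bin $k$ contains $A_k$ or $B_k$. This gives (b).

By (b), the $w$ cells of a row contain at least $w-1$ marked link jobs. They also contain two end jobs. So some cell of the row contains two marked jobs. If it were not a gate, its second job would violate (P2). This proves (c). Only this last step uses the early dates. □

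**Filling the frame.** To construct schedules, we use one of two options for each $k\le N$:

- *Option 0.* Bin $k$ receives $A_k,B'_k$ in this order. Job $A'_k$ goes to cell $k$, and $B_k$ goes to cell $k+m$.
- *Option 1.* Bin $k$ receives $B_k,A'_k$ in this order. Job $A_k$ goes to cell $k$, and $B'_k$ goes to cell $k+m$.

In both cases we compress the soft job of the bin by $g$. The two jobs then fill the nominal interval of the bin exactly and respect their release times and due dates. Separators run in their nominal intervals.

To *direct a row to column $i$*, use option 1 for the indices $k$ of its cells to the left of column $i$, and option 0 for its other indices $k\le N$. Every cell of the row outside column $i$ then receives exactly one marked job, which we put first. The cell in column $i$ receives two marked jobs, in either order.

We will use the following consequence of the definitions.

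**Property 2.** *In such a filling, suppose that a job in place $\pi$ of a cell runs within $[b(\pi),e(\pi)+h]$. Then it respects its release time. It also meets its due date, unless it is second in the cell and due at the early date. In that case it meets its due date if the cell is a gate and the job completes by $e(\pi)$.*

## 4 The bounds

### 4.1 The polynomial-time algorithm

Call a schedule *extreme* if $x_j\in\{0,p\}$ for all $j$. Systematic sampling shows how much is lost by considering only such schedules.

**Property 3.** *For every schedule $S$ and every integer $1\le q\le p$, there is an extreme schedule $S'$ with $C(S')\le(p/q)\,C(S)$ and $L(S')\le L(S)+q-1$.*

**Proof.** Keep the order of $S$, and call job $j$ *small* if $x_j<q$. List the units of compression of the small jobs in processing order. Choose $\theta\in\{0,\dots,q-1\}$ uniformly, and pick the units whose positions in the list are congruent to $\theta$ modulo $q$. Compress a job fully if it is not small or owns a picked unit, and leave all other jobs uncompressed.

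Job $j$ is fully compressed with probability $\min\{1,x_j/q\}$. Hence some $\theta$ gives the required cost.

Consider any run of consecutive jobs, and suppose its small jobs own $Z$ units. At least $\lfloor Z/q\rfloor$ of these units are picked, and they belong to different jobs. The new compression of these small jobs is therefore at least $p\lfloor Z/q\rfloor\ge Z-q+1$. The compression of the other jobs does not decrease. So every term in (1) grows by at most $q-1$. □

Number the jobs by non-decreasing due dates. Let $\lambda_0=\max_j(r_j-d_j)$, and fix an integer $\lambda\ge\lambda_0$. A *slot* is an interval $[u,v]$ with $u,v\in T_\lambda$ and $0\le v-u\le p$ such that no job $j$ has both $u<r_j$ and $d_j+\lambda<v$.

For $t_0\le t_1\le t_2$ in $T_\lambda$, put
$$J_k(t_0,t_2)=\{j\le k:\ t_0<r_j\le t_2\}.$$
We define values $F_k(t_0,t_1,t_2)$, starting from $F_0=0$. If $k\notin J_k(t_0,t_2)$, the value is $F_{k-1}(t_0,t_1,t_2)$. Otherwise it is the minimum of
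$$pc_k+F_{k-1}(t_0,t_1,t_2)\qquad(\text{job }k\text{ is skipped})$$
and of all numbers
$$(p-v+u)\,c_k+F_{k-1}(t_0,t_1,u)+F_{k-1}(u,v,t_2),$$
where $[u,v]$ is a slot contained in $[t_1,t_2]\cap[r_k,d_k+\lambda]$. Let
$$F(\lambda)=F_n(\min T_\lambda,\min T_\lambda,\max T_\lambda).$$

**Property 4.** *The recursion yields a schedule of cost $F(\lambda)$ and lateness at most $\lambda$. Moreover, $F(\lambda)\le C(S)$ for every schedule $S$ with $L(S)\le\lambda$, provided that $S$ is extreme or all unit costs are equal.*

**Proof.** Unfolding the recursion assigns non-overlapping slots to the jobs that are not skipped. Insert each skipped job $j$ with length zero, as follows. If $r_j$ is interior to no used slot, insert it at $r_j\le d_j+\lambda$. Otherwise insert it at the end $v$ of that slot; the definition of a slot gives $v\le d_j+\lambda$. This proves the first claim.

For the second claim, we may assume that all starting and completion times of $S$ lie in $T_\lambda$. In the extreme case this is achieved by starting all jobs as early as possible. In the equal-cost case, take an optimal vertex of (2) for the order of $S$. Every execution interval is then a slot, because each other job comes before or after it.

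In the extreme case call the uncompressed jobs *active*, and in the equal-cost case call all jobs active. Suppose an active job $k$ precedes an active job $i<k$ with $r_i\le s_k$. Exchange their execution intervals. Since $d_i\le d_k$, the release times and the bound $\lambda$ are still respected, and the cost is unchanged. The order becomes lexicographically smaller, so this process terminates. At the end, for active jobs $i<k$, job $i$ precedes $k$ if and only if $r_i\le s_k$.

We claim that, if all active jobs of $J_k(t_0,t_2)$ run within $[t_1,t_2]$, then $F_k(t_0,t_1,t_2)$ is at most the cost of the jobs of $J_k(t_0,t_2)$ in $S$. Use induction on $k$; only the case $k\in J_k(t_0,t_2)$ needs an argument. If $k$ is not active, skip it. Otherwise use the slot $[s_k,f_k]$. The active jobs of $J_{k-1}(t_0,s_k)$ run within $[t_1,s_k]$, and those of $J_{k-1}(s_k,t_2)$ run within $[f_k,t_2]$. The induction hypothesis applies to both sets. Taking $k=n$ and the whole time range completes the proof. □

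**Theorem 1.** *For the equal-length problem and any integer $1\le q\le p$, a $(p/q,\,q-1)$-schedule can be found with $O(n^{11}\log(2np))$ arithmetic operations. If all unit costs are equal, an optimal feasible schedule can be found within the same bound.*

**Proof.** Accept $\lambda$ if $F(\lambda)\le(p/q)U$. By Properties 3 and 4, every $\lambda\ge L^{\rm OPT}+q-1$ is accepted. So is $\lambda_0+np$, as the uncompressed schedule in the order of release times shows.

Binary search on $[\lambda_0,\lambda_0+np]$ finds an accepted $\lambda$ such that either $\lambda=\lambda_0$ or $\lambda-1$ is not accepted. Since $L^{\rm OPT}\ge\lambda_0$, in both cases $\lambda\le L^{\rm OPT}+q-1$. For equal costs, accept $\lambda$ if $F(\lambda)\le U$. Then every $\lambda\ge L^{\rm OPT}$ is accepted, and the same search applies.

As $|T_\lambda|=O(n^2)$, the recursion has $O(n^7)$ states with $O(n^4)$ choices each. □

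### 4.2 The first lower bound: an enlarged budget

Take a CNF formula with variables $y_1,\dots,y_\nu$ and $m-1$ clauses. We use the frame with $w=2\nu$. Columns $2i-1$ and $2i$ represent the literals $y_i$ and $\bar y_i$. Rows $2,\dots,m$ represent the clauses. A cell in one of these rows is a gate if the literal of its column occurs in the clause. Row 1 has no gates.

Each of the two places of a cell in row 1 is followed immediately by an *amplifier*. An amplifier consists of two auxiliary places with total nominal interval $[t,t+2p]$, and has two rigid jobs:

- a *wide* job with release time $t$ and due date $t+2p+h$;
- a *narrow* job with release time $t+h$ and due date $t+2p$.

Its purpose is to turn a small delay into a delay of $h$.

Each column has exactly one short place, called its *test place*. It is the first place of the row-1 cell in an odd column, and the second place of that cell in an even column. We leave a gap of length $h$ between each column and the next separating place.

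In row 1 we relax some due dates. The two end jobs, and the jobs $A'_k,B'_k$ for which cell $k$ is in an even column, receive the late date instead of the early one.

The number $n$ of jobs depends only on the formula and is polynomial in its size. Given positive integers $\alpha,q$ and an even $p\ge4n\alpha q$, put
$$g=q,\qquad U=nq,\qquad c_j=\begin{cases}1&\text{if $j$ is soft,}\\ \alpha U+1&\text{if $j$ is rigid.}\end{cases}$$
Writing $Z=\alpha U$, we have
$$p=2h\qquad\text{and}\qquad Z+2q\le h.\tag{4}$$

**Property 5.** *If the formula is satisfiable, then $L^{\rm OPT}\le0$.*

**Proof.** Fix a satisfying assignment. Direct each clause row to the column of a true literal of that clause.

Let $k$ be the row-1 cell of column $2i-1$. If $y_i$ is true, use option 1 for $k$, and put the soft job first in both cells $k$ and $k+m$. If $y_i$ is false, use option 0 and put the rigid job first in both. Use either option for the other indices of row 1. Every job of row 1 that is still due at an early date is then in a bin or first in its cell. Moreover, a test place contains a soft job exactly when its literal is true.

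In the column of a true literal, compress the job in the test place by $q$. Run every job in its nominal interval, with the wide job first in each amplifier.

In the column of a false literal, compress nothing. Up to the test place, proceed as in a true column. The job in the test place completes $q\le h$ units after its nominal end. Run all subsequent jobs of the column exactly $h$ units after their nominal intervals, with the narrow job first in each remaining amplifier. The amplifier jobs respect their release times and due dates, and the final gap absorbs the delay.

By Property 2, the jobs in the cells respect their release times and due dates too. The cost is $q(N+\nu)\le U$. □

**Property 6.** *If some schedule $S$ has $C(S)\le\alpha U$ and $L(S)\le q-1$, then the formula is satisfiable.*

**Proof.** No rigid job is compressed in $S$, and the total compression is at most $Z$. We first show that $S$ is proper.

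Each separator starts between $0$ and $q-1$ units after its release time, so the separators appear in their nominal order. Every other job is released after the first separator starts, and completes before the last one completes. Hence it lies between them.

Consider a segment with $\ell$ places. The time between its two separators is at most $2p-1$ for a bin, and at most $\ell p+h-1$ for a column. Any $\ell+1$ jobs need at least $(\ell+1)p-Z\ge\ell p+h$ time units. So at most $\ell$ jobs lie between these separators. Since there are as many jobs as places, exactly $\ell$ do, and (P1) holds. Two rigid jobs do not fit into a bin, so (P3) holds.

Let $j$ occupy a non-separating place $\pi'$. Counting processing times from the preceding separator and from the following separator gives
$$f_j\ge e(\pi')-Z,\qquad s_j\le b(\pi')+h+q-1+Z .$$
Every place has length at least $p-q$. If $\pi'$ precedes $\pi$, then (4) gives
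$$s_j\le b(\pi)-h+2q+Z-1<b(\pi).$$
If $\pi'$ follows $\pi$, then (4) gives
$$f_j\ge e(\pi)+p-q-Z\ge e(\pi)+h+q.$$
As $r_j\le s_j$ and $f_j\le d_j+q-1$, these two inequalities prove (P2).

Call a column *good* if its test place contains a soft job. Suppose a column is not good. The job in its test place starts no earlier than the nominal beginning of that place, since it follows a separator or the two jobs of an amplifier. Being rigid, it completes at time $t+q$ or later, where $[t,t+2p]$ is the nominal interval of the next amplifier.

If the narrow job of that amplifier were second, its lateness would be at least $q$. So it is first, and the amplifier completes no earlier than $t+2p+h$. Every job in a later place $\pi$ of the column therefore completes no earlier than
$$e(\pi)+h-Z\ge e(\pi)+q.$$
Consequently, no gate of this column has a marked job in its second place. By Property 1(c), every clause contains a literal whose column is good.

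Finally, columns $2i-1$ and $2i$ cannot both be good. Suppose column $2i-1$ is good, and let $k$ be its row-1 cell. The rigid job of this cell is second, so by (P2) it is not $A'_k$. By Property 1(b), job $B'_k$ is in cell $k+m$, where it is first by (P2). The second place of that cell is the test place of column $2i$, and it contains a rigid job.

We can therefore make the literals of all good columns true, and this satisfies the formula. □

**Theorem 2.** *Let $\varepsilon>0$, and let $\alpha=\alpha(p)$ and $q=q(p)$ be polynomial-time computable functions with positive integer values. Unless P = NP, the following hold for the equal-length problem with two distinct unit costs and $p$ part of the input.*

*(i) If $\alpha q\le p/(\log_2p)^{\varepsilon}$ for all large $p$, no polynomial-time algorithm always finds an $(\alpha,q-1)$-schedule.*

*(ii) If $\alpha q\le p^{1-\varepsilon}$ for all large $p$, no pseudo-polynomial-time algorithm always finds one.*

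*(iii) No polynomial-time algorithm always finds a $(2^n,0)$-schedule.*

*Moreover, the problem with two distinct unit costs is strongly NP-hard.*

**Proof.** By Properties 5 and 6, an $(\alpha,q-1)$-schedule for the constructed instance has lateness at most $q-1$ if and only if the formula is satisfiable. It remains to choose an even $p\ge4n\alpha q$. We may assume that $n$ is large. Put $R=(4n)^{\lceil1/\varepsilon\rceil}$, so that $R^\varepsilon\ge4n$.

For (i), take $p=2^R$. All numbers then have polynomial encoding length. For (ii), take $p=R$. All numbers are then polynomially bounded. For (iii), take $\alpha=2^n$, $q=1$ and $p=4n2^n$. For the last claim, take $\alpha=q=1$ and $p=4n$. □

### 4.3 The second lower bound: the given budget

The previous reduction needs $p$ to grow with $n$, and the error that it excludes is a vanishing fraction of $p$. For $\alpha=1$ we can remove both limitations. The compressions will now be comparable to $p$, so we control them by making idle time unaffordable.

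An instance of Set Cover consists of sets $Q_1,\dots,Q_w$ with union $\{1,\dots,m\}$ and an integer $1\le\kappa\le w$. We may assume $w\ge2$. We use the following result [2, 7]: for every constant $\gamma\ge1$, it is NP-hard to distinguish instances that have a cover by at most $\kappa$ sets from instances in which every cover has more than $\gamma\kappa$ sets.

Fix $p\ge2$, and take the frame with $g=h$ and no gaps. The cell in row $t$ and column $i$ is a gate if $t\in Q_i$. Each column consists of:

1. a short auxiliary place $\pi$, with a soft *opening job* released at $b(\pi)$ and due at $e(\pi)+h$;
2. its $m$ cells, all of whose places have length $p$;
3. an auxiliary place $\pi'$ of length $p$, with a *closing job* released at $b(\pi')$ and due at $e(\pi')$.

Closing jobs form a third kind, neither soft nor rigid. Note that in every segment exactly the first place is short. Put
$$W=h(N+\kappa),\qquad M=W+1,\qquad K=Mh.$$
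The unit cost is $M$ for closing jobs, $M+1$ for soft jobs and $2M$ for rigid jobs.

Let $H$ be the nominal length of this frame. The instance consists of $K$ copies of it, shifted by $0,H,\dots,(K-1)H$. With $n$ denoting the total number of jobs, put
$$X=np-KH,\qquad U=MX+KW .$$
Here $X$ is the total compression of a schedule that fills $[0,KH]$ exactly. For fixed $p$, the size of the instance and all its numbers are polynomially bounded.

**Property 7.** *If there is a cover by at most $\kappa$ sets, then $L^{\rm OPT}\le0$.*

**Proof.** In each copy, direct every row to the column of a set of the cover that contains its element. In the columns of the cover, compress the opening job by $h$ and run all jobs in their nominal intervals. In the other columns, leave the opening job uncompressed, delay the jobs of the cells by $h$, and compress the closing job by $h$.

The opening and closing jobs are on time, and so are the jobs in the cells by Property 2. The schedule fills $[0,KH]$ exactly. In each copy, the soft jobs are compressed by at most $h(N+\kappa)=W$ in total. Hence the cost is at most $MX+KW$. □

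**Property 8.** *If a feasible schedule $S$ has $L(S)\le h-1$, then there is a cover by at most $h\kappa+h-1$ sets.*

**Proof.** We first choose a suitable copy. For each copy, let $x_{\rm soft}$ and $x_{\rm rigid}$ be the total compressions of its soft and rigid jobs, and let $I$ be the machine idle time within its nominal interval. Define the integer
$$\Phi=x_{\rm soft}+M(x_{\rm rigid}+I).$$
All jobs run within $[0,KH+h-1]$. The total compression is therefore at least $X-(h-1)+\sum I$, where the sum is over the copies. Hence
$$MX+KW\ \ge\ C(S)\ \ge\ MX-M(h-1)+\sum\Phi .$$
Since $M(h-1)<K$, some copy has $\Phi\le W<M$. In this copy there is no idle time, no rigid job is compressed, and $x_{\rm soft}\le W$. Shift time so that its nominal interval is $[0,H]$.

Next we show that the schedule of this copy is proper. Its separators start with delays in $[0,h-1]$ and appear in their nominal order. Jobs of earlier copies complete by time $h-1$, and jobs of later copies start at time $H$ or later. Thus none of them lies between the first and the last separator. All other jobs of the copy do lie there, since they start at time $p$ or later and complete before time $H$.

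Consider a segment with $\ell$ places whose left and right separators have delays $z$ and $z'$. The time between these separators is
$$\ell p-h-z+z'\ \ge\ \ell p-2h+1\ >\ (\ell-1)p.$$
There is no idle time, so at least $\ell$ jobs lie between them. Since there are as many jobs as places, exactly $\ell$ do. This proves (P1), and shows that the total compression in the segment is
$$h+z-z'\ \ge\ 1.\tag{5}$$

Let the segment begin nominally at time $t$, and let $j$ occupy its $i$th place $\pi'$. Then $e(\pi')=t+ip-h$. As there is no idle time and all lengths are at most $p$,
$$s_j\le t+z+(i-1)p<e(\pi'),\qquad f_j\ge t+\ell p-h+z'-(\ell-i)p\ge e(\pi').$$
Let $\pi$ be a non-separating place. If $\pi'$ precedes $\pi$, then $r_j\le s_j<b(\pi)$. If $\pi'$ follows $\pi$, then $f_j\ge e(\pi)+p$, because the place immediately after $\pi$ is not short. In this case $d_j\ge f_j-h+1>e(\pi)+h$. So (P2) holds.

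In particular, the closing jobs occupy their own places. By (5), each bin contains a compressed job, which must then be soft. So (P3) holds.

By Property 1(c), every row has a gate with a marked job in its second place. Let this be the $i$th place of a column that begins nominally at $t$. The job is due at $t+ip-h$, so it completes by $t+ip-1$. Hence one of the first $i$ jobs of the column is compressed. That job is neither rigid nor closing, so it is soft. Thus the columns containing a compressed soft job form a cover.

Finally, sum (5) over the $N$ consecutive bins. The delays telescope, so the soft jobs in the bins are compressed by at least $Nh-(h-1)$. This leaves at most $W-Nh+h-1=h\kappa+h-1$ units of soft compression for the columns, which bounds the size of the cover. □

**Theorem 3.** *For every fixed $p\ge2$, it is strongly NP-hard to distinguish instances of the equal-length problem with $L^{\rm OPT}\le0$ from those with $L^{\rm OPT}\ge\lfloor p/2\rfloor$, even if each instance has only three distinct unit costs. Hence, unless P = NP, no polynomial-time algorithm always finds a $(1,\lfloor p/2\rfloor-1)$-schedule.*

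**Proof.** Apply the construction to Set Cover with $\gamma=p$. If there is a cover by at most $\kappa$ sets, Property 7 gives $L^{\rm OPT}\le0$. If every cover has more than $p\kappa\ge h\kappa+h-1$ sets, Property 8 gives $L^{\rm OPT}\ge h$. A $(1,h-1)$-schedule distinguishes these two cases. □

## 5 Conclusion

Distributing the additional resource is hard even when the uncompressed problem is easy. For equal initial lengths, the problem is polynomially solvable with one unit cost and strongly NP-hard with two. With arbitrary costs, it is polynomially solvable for $p=1$ and strongly NP-hard for every fixed $p\ge2$. Theorems 1 and 2 determine the attainable trade-off between budget and lateness up to a factor of $(\log p)^\varepsilon$, unless P = NP.

Two gaps remain. Within the given budget, our bounds $\lfloor p/2\rfloor$ and $p-1$ on the best error coincide for $p=2$, but not for larger $p$. Also, Theorem 2 needs $p$ to grow with the number of jobs. It leaves open whether, for fixed $p$ and $\varepsilon>0$, the budget $(1+\varepsilon)U$ suffices to attain $L^{\rm OPT}$ in polynomial time.
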